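# A TIGHT $\Omega(n^{7/3})$ LOWER BOUND FOR THE INCREMENTAL PREFLOW-PUSH ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly polynomial maximum-flow algorithm of Cheriyan, Hagerup, and Mehlhorn adds the edges of a network in order of decreasing capacity. With $n$ vertices and $m$ edges, their analysis allows $n^{3/2}m^{1/2}$ dynamic-tree operations however well the tree edges are chosen. We show that this term can be lowered to $n^2+nm^{2/3}$ and no further.

We construct networks with polynomially bounded integer capacities on which every run of the algorithm, under every rule for choosing vertices and edges, makes $\Omega(n^2+nm^{2/3})$ tree operations. Conversely, choosing each tree edge uniformly at random gives $O(nm^{2/3}+n^2\log(2m/n))$ tree operations with high probability, and a new deterministic rule gives $O(nm^{2/3}+n^2(\log n)^3)$. On dense networks the best possible rule therefore costs $\Theta(n^{7/3})$ tree operations, where the known bound was $O(n^{5/2})$. The lower bound concerns this algorithm, not the maximum-flow problem.

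We also answer the second open problem of Cheriyan, Hagerup, and Mehlhorn: if the adjacency lists are permuted at random once, there are $O(n^{3/2}m^{1/2})$ premature target relabelings with high probability, at every density.

**Key words.** maximum flow, preflow-push algorithm, worst-case example, saturating push, dynamic tree, potential function

**AMS subject classifications.** 68Q25, 68W40, 90C35

## 1. Introduction.

The usual analysis of the preflow-push method [GT88] allows $\Theta(nm)$ saturating pushes. Cheriyan, Hagerup, and Mehlhorn [CHM96] went below this number by inserting the edges one at a time, largest first, and disposing of the resulting excess after each insertion. This led to the first $o(n^3)$-time maximum-flow algorithm. We call their incremental strongly polynomial algorithm $\mathcal A$.

The arithmetic work of $\mathcal A$ is governed by the number of *links*, i.e., insertions into a dynamic forest. An edge leaves the forest when it is saturated or when its head is relabeled. The second case is a *premature target relabeling*, or *PTR event*. PTR events depend on the rule that chooses forest edges, and several papers are devoted to such rules [CH89, Al90, KRT94, PW98]. Saturations are bounded in [CHM96] by $O(n^{3/2}m^{1/2})$ plus a multiple of the number of PTR events. To our knowledge, this bound has been neither improved nor shown to be tight.

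Our main result is that the correct term is $n^2+nm^{2/3}$. The lower bound (Theorem 3.1) holds for every run of $\mathcal A$, even one whose choices are made with full knowledge of the future. The upper bound (Theorem 4.1) also holds for every run. To turn it into a bound on links, we reduce the number of PTR events for three specific rules. Table 1 lists the results. The random rule is optimal up to a constant factor for $m\ge(n\log n)^{3/2}$, and up to a factor $O(\log(2m/n))$ for all $m\ge n$.

TABLE 1. *Orders of bounds on the number of links made by $\mathcal A$. Randomized bounds hold with high probability, and $\zeta=\log(2+n(\log n)^2/m)$. In the third and fourth lines our rules differ from those of* [CHM96].

| Edge rule | [CHM96] | This paper |
|---|---|---|
| arbitrary (lower bound) | none | $n^2+nm^{2/3}$ |
| uniformly random | $n^{3/2}m^{1/2}+n^2\log n/\zeta$ | $nm^{2/3}+n^2\log(2m/n)$ |
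| deterministic | $n^{8/3}$ | $nm^{2/3}+n^2(\log n)^3$ |
| with total time $O(n^3/\log n)$ | $n^{8/3}(\log n)^{1/3}$, deterministic | $n^{7/3}$, randomized |
| lists permuted at random once | $n^{3/2}m^{1/2}+n^2\log n/\zeta$ | $n^{3/2}m^{1/2}$ |

The last line answers Open Problem 2 of [CHM96]. That problem was posed in the hope of obtaining time $O(nm)$ below $m=n(\log n)^2$. With the random rule, $\mathcal A$ runs in $O(nm)$ time with high probability for $m=\Omega(n\log n\log\log n)$.

We claim no new record for the running time of maximum flow. Time $O(nm)$ is known for all densities [KRT94, Or13], and almost linear time is known for polynomially bounded integer capacities [CKL+22]. See [DOSV25] for recent strongly polynomial bounds. Our lower bound does not apply to algorithms that contract the network [Or13, DOSV25] or assign different lengths to its edges [BBST24].

Our networks send flow back and forth through a fixed core while the route to the sink grows longer. This idea comes from Zadeh's example for shortest augmenting paths [Za72]. Worst-case examples for particular nonincremental preflow-push rules appear in [CM89]. Here the reversals must be driven by only $m$ edge insertions, and they must be forced although the labels need not be exact distances.

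For the upper bound we keep the distinction between crowded and sparse distance levels that underlies the "fooling height" of [CHM96]. The new ingredient is a second labeling that lags behind the true one, together with a duality gap for it. The gap uses lengths that depend on capacities, which recalls [GR98], but these occur only in the analysis.

PTR events resemble the reassignments of jobs when an adaptive adversary deletes machines. Near-linear bounds are known for such games [BSS22, FKS25, KSS26], and our analysis of the random rule is close in spirit to [FKS25]. We must also allow the deletion of single edges, and we need $\log(2m/n)$ in place of $\log n$. For the latter, we shrink the union bound over all $n!$ relabeling orders used in [CHM96] to one over $(2m/n)^{O(n)}$ classes.

Section 2 describes the algorithm. The lower bound is proved in §3 and the upper bound in §4. Section 5 treats PTR events, and §6 lists what remains open.

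## 2. Definitions and notation.

A network has a vertex set $V$, a source $s$, a sink $t$, and a set $E$ of directed edges with real capacities $cap(v,w)\ge0$. There are no loops or parallel edges, and $E$ is closed under reversal. The *capacity* of the undirected edge $\{v,w\}$ is $c(v,w)=cap(v,w)+cap(w,v)$, which we take to be positive. Put $n=|V|$, $m=|E|$, and $V^+=V\setminus\{s,t\}$. Upper bounds assume $m\ge n\ge3$. We write $\log$ for $\log_2$ and $[z]^+$ for $\max\{z,0\}$.

The framework of [CHM96, §3] maintains a set $E^*\subseteq E$, an antisymmetric function $f$ on $E^*$, and integer labels $d$. Initially $E^*=\emptyset$, $d(s)=n$, and all other labels are $0$. An edge $(v,w)\in E^*$ has *residual capacity* $r(v,w)=cap(v,w)-f(v,w)$. It is *residual* if $r(v,w)>0$, and *eligible* if moreover $d(v)=d(w)+1$. The *visible excess* of $v$ is
$$x(v)=\sum_{(u,v)\in E^*}f(u,v)-\sum_{(v,w)\in E\setminus E^*}cap(v,w).$$
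A vertex $v\in V^+$ is *active* if $x(v)>0$. There are three operations.

* An *addition* puts $(v,w)$ and $(w,v)$ into $E^*$ with zero flow. If $d(v)\ne d(w)$, it then saturates the edge leaving the endpoint with the larger label.
* A *push* of value $\alpha$ increases $f(v,w)$ by $\alpha$, where $v$ is active, $(v,w)$ is eligible, and $0<\alpha\le\min\{x(v),r(v,w)\}$. It is *saturating* if $\alpha=r(v,w)$.
* A *relabeling* increases $d(v)$ by $1$, where $v$ is active and no edge leaving $v$ is eligible.

The saturation made during an addition is not counted as a push. We call a sequence of these operations an *ordered execution* if edges are added in order of nonincreasing $c$, each at a time when no vertex is active, and if it ends with $E^*=E$ and no active vertex. The following properties are Lemmas 3.2, 3.4, and 3.6 of [CHM96].

(P1) Every residual edge $(v,w)$ has $d(v)\le d(w)+1$. All labels are less than $2n$, so there are fewer than $2n^2$ relabelings.

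(P2) An edge $(v,w)$ becomes eligible only through a relabeling of $v$. (It is not eligible when added.)

A push of value $\alpha$ on $(v,w)$ has *traffic* $\alpha/c(v,w)$. We write $\tau$ for the total traffic of an execution. Put $y(v)=[x(v)]^+$ for $v\in V^+$, and $y(s)=y(t)=0$.

LEMMA 2.1. *In an ordered execution the following hold.*

(a) *Adding $\{v,w\}$ raises $x(v)+x(w)$ by $c(v,w)$ and lowers neither term. Hence $\sum_v y(v)$ never exceeds the capacity of the edge added last.*

(b) *The pushes that follow the addition of an edge of capacity $C$ have total value at most $2n^3C$.*

*Proof.* (a) If $d(v)>d(w)$, then $x(v)$ is unchanged and $x(w)$ grows by $c(v,w)$. If $d(v)=d(w)$, they grow by $cap(v,w)$ and $cap(w,v)$, respectively. The sum $\sum_v y(v)$ is zero before an addition, and pushes do not increase it.

(b) The sum $\sum_v y(v)d(v)$ starts at zero and stays nonnegative. Each of at most $n^2/2$ additions raises it by at most $2nC$, and each relabeling raises it by at most $C$. A push lowers it by at least its value. □

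Algorithm $\mathcal A$ [CHM96, §7] carries out an ordered execution using a forest of eligible edges, with at most one edge leaving each vertex. As long as there is an active vertex, it selects one, say $v$, and does one of the following.

* If no eligible edge leaves $v$, it *cuts* all forest edges entering $v$ and relabels $v$. Each such cut is a PTR event.
* Otherwise, if no forest edge leaves $v$, it first *links* an eligible edge leaving $v$. It then sends as much of $x(v)$ as possible along the forest path from $v$ to the root, and cuts the edges that this saturates. These are the *saturating cuts*.

An *edge rule* chooses the edge to be linked, or reports that none is eligible. Write $\#\mathit{links}$ and $\#\mathit{ptr}$ for the numbers of links and PTR events. A cut edge is ineligible, so by (P2) an edge is linked at most once for each label of its tail.

We use the cost analysis in Lemmas 7.2 and 7.3 of [CHM96]. Algorithm $\mathcal A$ makes $O(\#\mathit{links}+m)$ dynamic-tree operations. Its number of operations on flow values, and its running time outside the edge rule, are $O((\#\mathit{links}+n^2)\log n)$.

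LEMMA 2.2. $\#\mathit{links}\le\tau+2\,\#\mathit{ptr}+2m$.

*Proof.* Suppose that two consecutive cuts on an undirected edge are both saturating, the first being a cut of $(v,w)$. The link between them is then a link of $(w,v)$, and $r(w,v)$ falls from $c(v,w)$ to $0$. This contributes $1$ to $\tau$. Every other saturating cut is the first cut on its undirected edge or directly follows a PTR event on it. So there are at most $\tau+\#\mathit{ptr}+m/2$ saturating cuts. Fewer than $n$ links are never cut. □

## 3. The lower bound.

Let $n$ be large and $n^{3/2}\le m\le n^2$. Put
$$k=\lfloor m^{1/3}/5\rfloor,\qquad \ell=\lfloor n/(32k)\rfloor,\qquad D=3\ell+1,\qquad H=kD,$$
$$U=8k^2,\qquad Q=k^2U,\qquad Z=3n^3U.$$
The network $G_{n,m}$ has the following parts. Reverse edges not mentioned have capacity $0$.

1. The *spine* has vertices $p_0=t,p_1,\dots,p_H$ and edges $(p_i,p_{i-1})$ of capacity $Z$.
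2. There are *layers* $L_0,\dots,L_\ell$ of $k$ vertices each, and *centers* $z_0,\dots,z_\ell$. The center $z_i$ is joined to each vertex of $L_i$ with capacity $Z$ in both directions.
3. For $1\le i\le\ell$, each pair in $L_{i-1}\times L_i$ is a *core edge* of capacity $U$.
4. For $1\le j\le k$, let $(a_j,b_j)$ be $(z_0,z_\ell)$ if $j$ is odd and $(z_\ell,z_0)$ if $j$ is even. *Exit* $j$ is an edge $(b_j,p_{jD})$ of capacity $Q$.
5. Each $u\in\{z_0,z_\ell,p_H\}$ has a *reservoir* $X(u)$ of $\lfloor n/5\rfloor$ new vertices, each with an edge of capacity $Z$ to $u$.
6. *Triggers* are arbitrarily directed edges inside the reservoirs, placed on distinct pairs of vertices. Group $0$ consists of $H$ triggers in $X(p_H)$, each of capacity $U-1$. For $1\le j\le k$, group $j$ consists of $k^2+j$ triggers in $X(a_j)$. Their capacities are $Q/(k^2+j)$, rounded up or down so that they sum to $Q$.
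7. For each reservoir vertex $v$, $cap(s,v)$ is the total capacity of the triggers leaving $v$, and $cap(v,s)=Z$.

This uses at most $2+8k\ell+3n/5\le n$ vertices, and we add isolated vertices to reach $n$. Groups $1,\dots,k$ contain at most $2k^3\le 2n^2/125$ triggers, so they fit into the reservoirs. There are at most $O(n)+2k^3+\ell k^2$ undirected edges. Since $nk\le m/5$, this is at most $m/2$. All capacities are integers not exceeding $n^5$. Note also that $H+D+1\le n$.

Fix any ordered execution on $G_{n,m}$.

LEMMA 3.1. *The triggers are added last, in the order of their groups. No push or relabeling precedes the first trigger, and just before it is added, $x=0$ on $V^+$.*

*Proof.* All other undirected edges have capacity at least $U$. Triggers of group $1$ have capacity at most $\lceil U-U/(k^2+1)\rceil\le U-4$. For $1\le j<k$,
$$\frac{Q}{k^2+j}-\frac{Q}{k^2+j+1}\ge\frac{8k^4}{4k^4}=2,$$
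so rounding leaves the groups strictly ordered.

While all labels in $V^+$ are zero, additions create flow only on edges leaving $s$. Until the first trigger is added, the flow into a reservoir vertex is offset in $x$ by the triggers leaving it. Hence no vertex becomes active, and once only the triggers are missing, $x=0$ on $V^+$. □

From then on $x\ge0$ on $V^+$, with equality before each addition and at the end. By Lemma 2.1, each trigger releases visible excess equal to its capacity in its reservoir, and the edges of capacity $Z$ always remain residual. *Phase $j$* starts with the first addition from group $j$ and lasts until the next phase starts or the execution ends.

LEMMA 3.2. *Phase $0$ makes no push or relabeling outside the spine and $X(p_H)$. From its end onward, $d(p_i)=i$ for all $i$.*

*Proof.* By (P1) we always have $d(p_i)\le i$, and labels in $X(p_H)$ are at most $H+1\le n$. The edges leaving the union of the spine and $X(p_H)$ are edges into $s$, which are therefore ineligible, and reversed exits, which are not residual. This gives the first claim.

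The excess released by each trigger of group $0$ must thus travel down the whole spine before the next addition. Suppose that $d(p_{i-1})=i-1$ when the $i$th trigger is added. The ensuing push on $(p_i,p_{i-1})$ requires $d(p_i)=i$. The second claim follows by induction. □

In phase $j\ge1$, call the direction through the layers from $a_j$ to $b_j$ *forward*.

LEMMA 3.3. *In each phase $j\ge1$, the forward residual capacity of every core edge goes from $U$ to $0$.*

*Proof.* We prove this by induction on $j$, together with two further statements.

(i) Until the end of phase $j$, $d(z_0)$ and $d(z_\ell)$ are at most $(j+1)D$.

(ii) At the end of phase $j$, exits $1,\dots,j$ are saturated and the other exits carry no flow.

Both hold for $j=0$. At the start of phase $j\ge1$, every forward residual capacity is $U$. For $j=1$ this is the initial state, and for $j>1$ it follows from the preceding phase, whose direction was opposite.

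A reversed exit is never eligible. Indeed, the reverse of exit $i$ becomes residual only after $d(b_i)$ has reached $iD+1$, whereas $d(p_{iD})$ stays at $iD$.

Let $Y$ consist of the layers, the centers, $X(z_0)$, and $X(z_\ell)$. Consider phase $j$ for as long as (i) holds. Exits before $j$ are saturated. Exits after $j$ are ineligible, since their heads have labels at least $(j+1)D$. Reservoir vertices in $Y$ have labels at most $H+D+1\le n$, so their edges into $s$ are ineligible. Thus the only pushes into or out of $Y$ are on exit $j$. Recall that the phase releases visible excess $Q$ in total, all of it in $X(a_j)$.

Suppose that $a_j$ or $b_j$ is about to be relabeled. It holds positive visible excess, so less than $Q$ has left $Y$, and exit $j$ is residual. If the vertex is $b_j$, then (P1) bounds its new label by $jD+1$.

If the vertex is $a_j$, then for each $i$ the net forward flow between $L_{i-1}$ and $L_i$ during this phase is less than $Q=k^2U$. Hence some edge between these layers is residual in the forward direction. Joining such edges through the centers, and appending exit $j$, gives a residual path of length $3\ell+1=D$ from $a_j$ to $p_{jD}$. By (P1), the new label of $a_j$ is at most $(j+1)D$. So (i) holds throughout the phase.

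At the end of the phase no visible excess remains in $Y$. Exactly $Q$ has therefore passed through exit $j$ and between each two consecutive layers. This proves (ii) and exhausts all forward residual capacities. □

Consequently every ordered execution on $G_{n,m}$ has traffic at least $k\cdot\ell k^2=\Omega(nm^{2/3})$, and it makes at least $\ell k^3$ saturating pushes. A simpler network gives the term $n^2$.

LEMMA 3.4. *For large $n$ there is a network with $n$ vertices, at most $n$ edges, and capacities $0$ and $1$ on which every run of $\mathcal A$ makes $\Omega(n^2)$ saturating pushes, each of traffic $1$.*

*Proof.* Take an edge $(s,z)$ and edges from $z$ to $\lfloor n/2\rfloor-1$ leaves, all of capacity $1$. The remaining vertices, including $t$, are isolated. No vertex is active until all edges have been added, and then $z$ holds one unit. Algorithm $\mathcal A$ always moves this unit as a whole, by saturating pushes of traffic $1$.

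The unit must return to $s$. When it does, $d(z)=n+1$ and all edges from $z$ to the leaves are residual, so every leaf has label at least $n$. A leaf receives the unit with label $d(z)-1$, and by (P1) its label is at most $d(z)+1$ while it holds the unit. Each leaf therefore receives the unit at least $n/2$ times. □

Every saturating push of $\mathcal A$ causes a cut, and $nm^{2/3}\le n^2$ for $m\le n^{3/2}$. We have thus proved the following.

THEOREM 3.1. *For all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, there is a network with $n$ vertices, at most $m$ edges, and integer capacities at most $n^5$ on which every run of $\mathcal A$ has traffic $\Omega(n^2+nm^{2/3})$ and makes $\Omega(n^2+nm^{2/3})$ links and saturating cuts. This holds for all choices of active vertices, linked edges, and orders among equal capacities.*

## 4. The traffic of an ordered execution.

We now prove the matching upper bound on $\tau$. Let $\delta=2^J$ be the least power of two with $\delta\ge n/m^{1/3}$. Since $m\le n^2$, we have $\delta^3\ge n$.

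Divide an ordered execution into *stages*. For an integer power of two $\Delta$, the stage with parameter $\Delta$ consists of the additions of edges with capacity in $[\Delta,2\Delta)$, each with the pushes and relabelings that follow it before the next addition. Fix a nonempty stage, and scale the capacities so that $\Delta=1$. Then every edge in $E^*$ has $c\ge1$, and $\sum_v y(v)<2$.

Call an edge *light* if $c(v,w)<4n^3$. By Lemma 2.1(b), the other edges have total traffic at most $1$ in the stage. Put $\omega(v,w)=1/c(v,w)$ for light edges and $\omega(v,w)=0$ otherwise. On $E^*$ the function $\omega$ is symmetric, $0\le\omega\le1$, and $r\omega\le1$.

For the analysis we maintain a second integer labeling $h\le d$. The *lag* of $v$ is $\lambda(v)=d(v)-h(v)$. At the start of the stage $h=d$. The operations of the execution leave $h$ unchanged; it is changed only by *updates*, which we insert ourselves. With $\kappa=8n/\delta^2$, define
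$$\Phi=\sum_{v}y(v)\lambda(v)+\sum_{(v,w)\in E^*}r(v,w)\,\bigl[h(v)-h(w)-1+\omega(v,w)\bigr]^++\kappa\sum_v\lambda(v).$$
All three sums are nonnegative.

LEMMA 4.1. *A push of value $\alpha$ on $(v,w)$ lowers $\Phi$ by at least $\alpha\,\omega(v,w)$.*

*Proof.* Write $\omega=\omega(v,w)$ and $p=h(v)-h(w)$. Since $d(v)=d(w)+1$, we have $\lambda(w)-\lambda(v)=p-1$. The push lowers $y(v)$ by $\alpha$ and raises $y(w)$ by at most $\alpha$. It also moves residual capacity $\alpha$ from $(v,w)$ to $(w,v)$. The change in $\Phi$, divided by $\alpha$, is therefore at most
$$(p-1)-[p-1+\omega]^++[-p-1+\omega]^+=-\omega-[-p+1-\omega]^++[-p-1+\omega]^+.$$
This is at most $-\omega$, because $\omega\le1$. □

The updates serve to keep the lags small. For $0\le j\le J+1$ put
$$\delta_j=\delta/2^j,\qquad \xi_j=4(\delta-\delta_j),\qquad S_j=\{v\in V:\lambda(v)\ge\xi_j\}.$$
The $\xi_j$ are integers, and $\xi_{j+1}=\xi_j+2\delta_j$. Call $h$ *balanced* if $|S_j|\le n/8^j$ for all these $j$. The initial labeling $h=d$ is balanced. If $h$ is balanced, then $|S_{J+1}|\le n/(8\delta^3)<1$, so all lags are less than $4\delta$.

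LEMMA 4.2. *If $h$ is not balanced, it can be replaced by an integer labeling $h'\le d$ with smaller total lag without increasing $\Phi$.*

*Proof.* The condition on $S_0=V$ always holds, so there is a $j\le J$ with
$$|S_j|\le n/8^j\qquad\text{and}\qquad |S_{j+1}|>n/8^{j+1}.$$
Call an integer $i\ge0$ *crowded* if more than $|S_j|/\delta_j$ vertices $v\in S_j$ have $d(v)=i$. Fewer than $\delta_j$ integers are crowded. Define
$$g(v)=d(v)-\xi_j-|\{i<d(v): i\text{ is crowded}\}|,\qquad h'=\max\{h,g\}.$$

Then $h'\le d$, and no lag increases, so the first sum in $\Phi$ does not increase. Every new lag is at most $\xi_j+\delta_j$, so the lag of each vertex of $S_{j+1}$ drops by at least $\delta_j$. The third term of $\Phi$ thus drops by at least
$$\kappa\,\delta_j\,\frac{n}{8^{j+1}}=\frac{n^2}{32^j\delta_j}.\tag{1}$$

Now consider an edge $(v,w)$ whose term in the second sum increases. It is residual. Since $h'(w)\ge h(w)$, we must have $h'(v)>h(v)$, and so $h'(v)=g(v)$. The new term is positive, so the integer $h'(v)-h'(w)$ is at least $1$.

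Up to an additive constant, $g(v)$ counts the uncrowded integers in $[0,d(v))$. By (P1), therefore, $g(v)-g(w)\le1$, with equality only if $d(v)=d(w)+1$ and $d(w)$ is not crowded. Hence equality holds throughout
$$1\le h'(v)-h'(w)\le g(v)-g(w)\le1.$$
In particular, $g\ge h$ at both endpoints. Since $g\le d-\xi_j$, both endpoints belonged to $S_j$ before the update.

For a given $v\in S_j$, the vertex $w\in S_j$ must have the uncrowded label $d(v)-1$, which leaves at most $|S_j|/\delta_j$ choices. The new term of each such edge is $r(v,w)\omega(v,w)\le1$. The second sum therefore increases by at most
$$\frac{|S_j|^2}{\delta_j}\le\frac{n^2}{64^j\delta_j},$$
which does not exceed (1). □

After each relabeling we apply Lemma 4.2 until $h$ is balanced. This process ends, because the total lag is a nonnegative integer.

THEOREM 4.1. *Every ordered execution on a network with $n$ vertices, $m\ge n$ edges, and arbitrary real capacities has traffic $\tau=O(n^2+nm^{2/3})$.*

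*Proof.* Consider a stage with $M$ additions and $R$ relabelings, and let $M_0$ be the number of light undirected edges present at its start. At that time all lags are zero, and by (P1) only eligible light edges contribute to $\Phi$. So $\Phi\le M_0$.

A relabeling of $v$ raises $\Phi$ by $y(v)+\kappa\le2+\kappa$. An addition raises the first sum by at most $2\cdot4\delta$. It also creates two terms of the second sum, with total residual capacity less than $2$. A new residual edge $(v,w)$ has $d(v)\le d(w)$, so its bracket is at most $\lambda(w)<4\delta$. Thus an addition raises $\Phi$ by at most $16\delta$.

By Lemmas 4.1 and 4.2, the traffic of the stage is at most
$$1+M_0+16\delta M+(2+\kappa)R.$$
There are at most $m$ nonempty stages, and each edge is present and light in $O(\log n)$ of them. Summing over the stages gives
$$\tau=O(m\log n+m\delta+n^2+n^3/\delta^2).$$
Since $\log n=O(\delta)$ and $\delta=\Theta(n/m^{1/3})$, the theorem follows. □

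Together with Theorem 3.1, this shows that the worst-case traffic of $\mathcal A$ is $\Theta(n^2+nm^{2/3})$ for every edge rule and every density.

## 5. Edge rules and PTR events.

By Lemma 2.2, it suffices to prove bounds of the form $\#\mathit{ptr}\le\#\mathit{links}/4+P$ with $P$ small. A *PTR link* is a link that is later undone by a PTR event. The *level* of a link is the label of its head. For the randomized rules, the other choices of $\mathcal A$ may depend arbitrarily on the past, but not on future random draws.

### 5.1. A deterministic rule.

Like the strategies of [KRT94, PW98], this rule avoids heavily used heads. Put $L=\lfloor\log n\rfloor+1$ and $\eta=1/(4L)$. Let $a(w)$ be one plus the number of links into $w$ made since $w$ received its present label. Then $1\le a(w)\le n$.

Each vertex $v$ keeps an integer threshold $\theta(v)$ and a pointer into its adjacency list. Initially, and after each relabeling of $v$, the threshold is $1$ and the pointer is at the front. To choose an edge, the *threshold rule* advances the pointer to the next eligible edge $(v,w)$ with $a(w)<(1+\eta)\theta(v)$. At the end of the list it replaces $\theta(v)$ by $\lceil(1+\eta)\theta(v)\rceil$ and starts a new *pass* from the front. Once $\theta(v)>n$, it reports that no edge is eligible.

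The counter $a(w)$ does not decrease while $(v,w)$ is eligible. By (P2) and induction on the passes,
$$a(w)\ge\theta(v)\quad\text{for every eligible edge }(v,w)\tag{2}$$
at all times. In particular, the reports are correct. There are $O((\log n)^2)$ passes per vertex and label, so the rule takes $O(nm(\log n)^2)$ time in total.

LEMMA 5.1. *With the threshold rule, $\#\mathit{ptr}\le\#\mathit{links}/4+O(n^2(\log n)^3)$.*

*Proof.* The *height* of a link into $w$ is the value of $a(w)$ just before the link. The *duration* of a PTR link of level $k$ is the number of relabelings from $k$ to $k+1$ during its lifetime, including the one that ends it. Its *class* is the integer $i$ for which the duration lies in $[2^i,2^{i+1})$. There are at most $L$ classes.

Call a PTR link *leading* if it is the first PTR link of its class in the current pass of its tail. There are $O(n^2(\log n)^3)$ leading links.

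Fix a vertex $w$, a level $k$, and a class $i$. Let $X$ be the number of all links of level $k$ into $w$. Let $e_0$ be the first PTR link of class $i$ among them, if there is one, and let $a_0\le X$ be its height. Consider a nonleading PTR link $e'$ of class $i$ among them, made by $v$ with threshold $\theta$. It is preceded in the same pass by a PTR link $e$ of class $i$.

We claim that $a_0\ge\theta$. When $e$ was made, $(v,w)$ was already eligible by (P2), so $a(w)\ge\theta$ by (2). If $a_0<\theta$, then $e_0$ was made before $e$. But $e_0$ and $e'$ end together, at the relabeling of $w$. The lifetime of $e_0$ then contains the disjoint lifetimes of $e$ and $e'$, and its duration is at least $2^{i+1}$. This contradiction proves the claim.

The height of $e'$ therefore lies in $[a_0,(1+\eta)a_0)$. The $X$ links have distinct heights, so there are at most $1+\eta X$ choices for $e'$. Summing over $w$, $k$, and $i$ bounds the number of nonleading PTR links by $L(2n^2+\eta\,\#\mathit{links})$. □

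### 5.2. Sketches of orders.

Let $\Gamma_v$ be the set of neighbors of $v$, and put
$$g_v=|\Gamma_v|,\qquad \rho=\lceil 2m/n\rceil\ge2,\qquad b_v=\lceil g_v/\rho\rceil.$$
Then $\sum_v g_v=m$ and $\sum_v b_v\le2n$. Isolated vertices play no role below.

Given a linear order $\sigma$ of $V$, sort each $\Gamma_v$ by $\sigma$ and split it into consecutive *parts* of size $b_v$, the last possibly smaller. There are at most $\rho$ parts. The *sketch* of $\sigma$ records, for all $v$ and all $w\in\Gamma_v$, the index of the part of $\Gamma_v$ that contains $w$.

LEMMA 5.2. *There are at most $\rho^{7n}$ sketches.*

*Proof.* Call $v$ *big* if $g_v>\rho^4$. For each big $v$, list the last vertices of its parts, and call them its *markers*. The logarithm of the number of possible lists is at most $\rho\log g_v\le\rho\sqrt{g_v}\le g_v/\rho$. All markers together can thus be chosen in at most $2^{m/\rho}\le\rho^n$ ways.

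Fix the markers and form an undirected graph on $V$ as follows. For each big $v$, join its markers to all other vertices of $\Gamma_v$. For every other $v$, join all pairs in $\Gamma_v$. This graph has at most $m\rho^4$ edges, so its average degree is at most $\rho^5$. The order $\sigma$ orients it acyclically, and the orientation determines the sketch.

We finish with a classical bound on acyclic orientations (cf. [GYY80]). If two distinct orientations have the same outdegrees, then the edges on which they differ contain a directed cycle. So an acyclic orientation is determined by its outdegrees. Their number is therefore at most $\prod_w(1+\deg w)\le(1+\rho^5)^n\le\rho^{6n}$. □

We can now answer Open Problem 2 of [CHM96]. Let $\mu_v$ be an ordering of $\Gamma_v$ for each $v$. The *external coascent* of these orderings is
$$\Lambda=\max_\sigma\sum_v\operatorname{lcs}(\mu_v,\sigma),$$
where $\sigma$ ranges over the linear orders of $V$ and lcs is the length of a longest common subsequence. Lemma 8.3 of [CHM96] states that $\#\mathit{ptr}\le2n\Lambda$ if each $v$ always links its first eligible edge in the order $\mu_v$.

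THEOREM 5.1. *There is a constant $C$ such that, for every network with $m\ge n$, independent uniformly random orderings $\mu_v$ satisfy*
$$\Pr\bigl(\Lambda\ge C\sqrt{nm}+z\bigr)\le2^{-z}\qquad\text{for all }z\ge0.$$
*With adjacency lists ordered in this way, $\#\mathit{ptr}$ and $\#\mathit{links}$ are $O(n^{3/2}m^{1/2})$ with probability at least $1-2^{-\sqrt{nm}}$.*

*Proof.* Fix a sketch. Let $Z_v$ be the length of a longest subsequence of $\mu_v$ whose part indices are nondecreasing. Then $\operatorname{lcs}(\mu_v,\sigma)\le Z_v$ for every $\sigma$ with this sketch.

If $\Gamma_v$ has $B$ parts, the number of sequences of $k$ distinct neighbors with nondecreasing indices is at most
$$\binom{k+B-1}{k}b_v^k\le\frac{(kb_v+g_v)^k}{k!}.$$
Each is a subsequence of $\mu_v$ with probability $1/k!$. For $k\ge k_v:=64b_v+\lceil8\sqrt{g_v}\rceil$, it follows that
$$\Pr(Z_v\ge k)\le\left(\frac{e^2(kb_v+g_v)}{k^2}\right)^k\le4^{-k}.$$
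Hence $\mathbb E\,2^{Z_v}\le2^{k_v+1}$.

By the Cauchy–Schwarz inequality, $K:=\sum_v(k_v+1)=O(\sqrt{nm})$. Independence and Markov's inequality give $\Pr(\sum_vZ_v\ge K+z')\le2^{-z'}$. Take $z'=7n\log\rho+z$ and sum over the sketches. Since $n\log\rho=O(\sqrt{nm})$, this proves the tail bound.

The bound on $\#\mathit{ptr}$ follows with $z=\sqrt{nm}$. The bound on $\#\mathit{links}$ then follows from Lemma 2.2 and Theorem 4.1. □

### 5.3. Two randomized rules.

The *random rule* links an edge chosen uniformly among the eligible edges leaving $v$. It amounts to permuting the adjacency list anew at each relabeling, as in [CH89]. To implement it, give $v$ a fresh copy of its list for each label, and draw entries without replacement until one is eligible. By (P2), discarded entries remain ineligible for that label. The total time is $O(nm)$.

We need the following standard estimate. Suppose that each link involves at most one *trial*, and that each trial is *early* with probability at most $\varepsilon$, given the past. Then the number $Y$ of early trials satisfies
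$$\Pr(Y\ge2\varepsilon\,\#\mathit{links}+z)\le2^{-z}.\tag{3}$$
Indeed, let $Y_i$ count the early trials among the first $i$. Since $1+\varepsilon\le2^{2\varepsilon}$, the sequence $2^{Y_i-2\varepsilon i}$ is a supermartingale. The number of trials is bounded, so (3) follows from Markov's inequality at termination.

For $0\le k\le2n-2$, let $\sigma_k$ order the vertices by the time at which they are relabeled from $k$ to $k+1$. Vertices for which this never happens come last.

LEMMA 5.3. *With the random rule, $\#\mathit{ptr}\le\#\mathit{links}/4+O(n^2\log\rho)$ with probability at least $1-2^{-n^2}$.*

*Proof.* Fix in advance one sketch for each level. When $v$ makes a link of level $k$, let $B$ be the set of heads of its eligible edges. Sort $B$ by part index in the sketch for level $k$, breaking ties in a fixed way. The link is early if its head is among the first $\lfloor|B|/8\rfloor$ elements.

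Apply (3) with $\varepsilon=1/8$ to each of the at most $\rho^{14n^2}$ choices of sketches. With probability at least $1-2^{-n^2}$, every choice yields at most $\#\mathit{links}/4+14n^2\log\rho+n^2$ early links. This then holds in particular for the sketches of the actual orders $\sigma_k$, which we use from now on.

Fix $v$ and $k$. The set $B$ loses at least one element between consecutive links, so at most $16b_v$ links are made with $|B|<16b_v$.

Consider a PTR link $(v,w)$ that is not early and is made with $|B|\ge16b_v$. More than $|B|/8$ elements of $B$ come no later than $w$ in the sorted order, and at most $b_v$ of them lie in the part of $w$. The others precede $w$ in $\sigma_k$, so they are relabeled before this link ends. Thus $B$ loses at least a sixteenth of its elements, which can happen at most $1+16\ln g_v$ times.

Summing over $v$ and $k$, and using the concavity of the logarithm, shows that $O(n^2\log\rho)$ PTR links are not early. □

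Our last rule retains the $O(n^3/\log n)$ running time of [CHM96]. Partition $V$ into $\lceil n/b\rceil$ *blocks* of at most $b=\lfloor\log n\rfloor$ vertices. The tables in the proof of [CHM96, Theorem 6.1] find an eligible edge from a given vertex into a given block, or report that there is none, in constant time. They take $O(n^2)$ time to initialize, and constant time per link, cut, addition, or relabeling to maintain.

Under the *block rule*, $v$ links into its current block as long as it can. When it cannot, and also for its first link with each label, it chooses a new block uniformly among those into which it has an eligible edge. Drawing blocks without replacement as above takes $O(n^3/\log n+\#\mathit{links})$ time in total.

LEMMA 5.4. *With the block rule, $\#\mathit{ptr}\le\#\mathit{links}/4+O(n^2(\log n)^4)$ with probability at least $1-2^{-n^2}$.*

*Proof.* Put $\varepsilon=1/(8b)$, and fix in advance one linear order of $V$ for each level. When $v$ chooses among $B$ blocks, represent each block by its first vertex, in the order for that level, to which $v$ has an eligible edge. The choice is early if the representative of the chosen block is among the first $\lfloor\varepsilon B\rfloor$ representatives.

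Apply (3) to all of the at most $(n!)^{2n}$ choices of orders. With the stated probability, the actual orders $\sigma_k$ yield at most $2\varepsilon\,\#\mathit{links}+O(n^2\log n)$ early choices. Each choice leads to at most $b$ links. So the early choices account for at most $\#\mathit{links}/4+O(n^2(\log n)^2)$ PTR events.

Suppose that a choice is not early and leads to a PTR event. By the time of this event, the representative of the chosen block and all earlier representatives have been relabeled. So more than $\varepsilon B$ of the at most $bB$ eligible edges leaving $v$ have become ineligible. For a given vertex and level, this happens at most $1+(b/\varepsilon)\ln n=O((\log n)^3)$ times. Each such choice accounts for at most $b$ PTR events. □

Combining Lemmas 5.1, 5.3, and 5.4 with Lemma 2.2, Theorem 4.1, and the costs quoted in §2 gives our upper bounds.

THEOREM 5.2. *On a network with $n$ vertices, $m\ge n$ edges, and real capacities, $\mathcal A$ computes a maximum flow with $O(q)$ dynamic-tree operations and $O(q\log n)$ operations on flow values, where $q$ and the running time are as follows.*

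(a) *With the deterministic threshold rule, $q=nm^{2/3}+n^2(\log n)^3$, and the time is $O(nm(\log n)^2+n^2(\log n)^4)$.*

(b) *With the random rule, $q=nm^{2/3}+n^2\log(2m/n)$, and the time is $O(nm+n^2\log n\log(2m/n))$.*

(c) *With the block rule, $q=nm^{2/3}+n^2(\log n)^4$, and the time is $O(n^3/\log n)$.*

*The bounds in* (b) *and* (c) *hold with probability at least $1-2^{-n^2}$.*

In each case $q=O(n^{7/3})$. By Theorem 3.1, no edge rule achieves $o(n^{7/3})$ tree operations, or $o(n^{7/3})$ operations on flow values, on all networks with $n$ vertices.

## 6. Open problems.

(1) Does the random rule make $O(n^2+nm^{2/3})$ links at every density? For $m<(n\log n)^{3/2}$, our bounds differ by a factor of up to $\log(2m/n)$.

(2) How many links are made in the worst case when the adjacency lists are permuted at random only once? On dense networks the answer lies between $n^{7/3}$ and $n^{5/2}$.

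(3) The triggers in §3 have capacities within a factor of two of each other, and the proof uses their order. Can an algorithm that may reorder edges of nearly equal capacity make $o(n^{7/3})$ saturating pushes on all networks?

## REFERENCES

[Al90] N. Alon, *Generating pseudo-random permutations and maximum flow algorithms*, Inform. Process. Lett., 35 (1990), pp. 201–204.

[BBST24] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu, *Maximum flow by augmenting paths in $n^{2+o(1)}$ time*, arXiv:2406.03648, 2024.

[BSS22] S. Bhattacharya, T. Saranurak, and P. Sukprasert, *Simple dynamic spanners with near-optimal recourse against an adaptive adversary*, arXiv:2207.04954, 2022.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, in Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022.

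[CH89] J. Cheriyan and T. Hagerup, *A randomized maximum-flow algorithm*, in Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989, pp. 118–123.

[CHM96] J. Cheriyan, T. Hagerup, and K. Mehlhorn, *An $o(n^3)$-time maximum-flow algorithm*, SIAM J. Comput., 25 (1996), pp. 1144–1170.

[CM89] J. Cheriyan and S. N. Maheshwari, *Analysis of preflow push algorithms for maximum network flow*, SIAM J. Comput., 18 (1989), pp. 1057–1086.

[DOSV25] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh, *From incremental transitive cover to strongly polynomial maximum flow*, arXiv:2510.20368, 2025.

[FKS25] A. Fine, H. Kaplan, and U. Stemmer, *Minimizing recourse in an adaptive balls and bins game*, in Proc. 52nd International Colloquium on Automata, Languages, and Programming, 2025.

[GR98] A. V. Goldberg and S. Rao, *Beyond the flow decomposition barrier*, J. ACM, 45 (1998), pp. 783–797.

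[GT88] A. V. Goldberg and R. E. Tarjan, *A new approach to the maximum-flow problem*, J. ACM, 35 (1988), pp. 921–940.

[GYY80] R. L. Graham, A. C. Yao, and F. F. Yao, *Information bounds are weak in the shortest distance problem*, J. ACM, 27 (1980), pp. 428–444.

[KSS26] H. Kaplan, S. Sapir, and U. Stemmer, *Load balancing under adaptive bin deletions*, arXiv:2607.06211, 2026.

[KRT94] V. King, S. Rao, and R. Tarjan, *A faster deterministic maximum flow algorithm*, J. Algorithms, 17 (1994), pp. 447–474.

[Or13] J. B. Orlin, *Max flows in $O(nm)$ time, or better*, in Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 765–774.

[PW98] S. Phillips and J. Westbrook, *On-line load balancing and network flow*, Algorithmica, 21 (1998), pp. 245–261.

[Za72] N. Zadeh, *Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows*, J. ACM, 19 (1972), pp. 184–192.
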